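# Kolmogorov Widths and the Uniform Small Ball Assumption: Sharp Limits for Cumulative and Percentile Estimation on Solid Sets in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract:** Uniform convergence theorems for functional covariates commonly assume that small balls have probability of the same order $\psi(r)$ at all centers in a set $\mathcal C$. We determine how large $\psi$ can be, over all laws of the covariate, when $\mathcal C$ is a compact solid subset of a Hilbert space, such as an ellipsoid or a Besov body. A suitable law exists if and only if the Kolmogorov widths satisfy $\sqrt m\,d_m\to0$. We give the optimal $\ln(1/\psi)$, up to constant factors in its value and in the radius, with no regularity condition on the widths. For bounded symmetric convex subsets of a Hilbert space, the Kuelbs–Li upper bound on the entropy holds, up to a constant, for every law satisfying the assumption. No such law exists for a ball of $W^{1,1}$ with the $L^1$ distance, whereas one exists for every compact subset of $C[0,1]$. For solid sets with $d_m\asymp m^{-s}$, $s>1/2$, the best rate that the assumption permits for $\kappa$-Hölder conditional distribution functions and their quantiles is $(\ln n)^{-\kappa(s-1/2)}$. The lower bound allows any dependence among the covariates. It is attained, for a suitable law, with independent data and responses missing at random.

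**Keywords:** functional data; small ball probability; Kolmogorov width; Kolmogorov entropy; minimax lower bound; missing data

**MSC:** 62G20; 62R10; 60B11; 41A46

## 1. Introduction

Nonparametric estimation with an infinite-dimensional covariate $X$ is governed by the probability that $X$ falls in a small ball $\mathcal B(x,r)$; see [1]. To obtain results that are uniform over a set $\mathcal C$, Ferraty et al. [2] combined the Kolmogorov entropy $H(\varepsilon)$ of $\mathcal C$ with the assumption
$$0<C'\psi(r)\le \mathbb P(X\in\mathcal B(x,r))\le C\psi(r)\quad\text{for all }x\in\mathcal C\text{ and all small }r>0.\tag{H1}$$

Litimein et al. [3] use (H1) for local linear estimators of the conditional distribution function and quantile, with ergodic data and responses missing at random (MAR). Apart from a term due to smoothing in the response, their rate at bandwidth $h$ has the form
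$$O(h^\kappa)+O_{a.co.}\left(\sqrt{\frac{H(\ln n/n)}{n\psi(h)}}\right).$$
Their Section 6 compares several function classes through the entropy in the numerator, leaving $\psi$ unspecified. The classes include Cameron–Martin balls, balls of $W^{1,1}$ in $L^1$, and piecewise smooth functions in $L^2$. To know how far such results can be improved, one has to know which functions $\psi$ are possible on a given class.

Earlier work does not settle this. The lower bounds of Mas [4] and of Chagny and Roche [5] take the small ball function as given. Meister [6] obtains logarithmic rates from entropy conditions, without (H1). A centered Gaussian law satisfies (H1) on its Cameron–Martin ball. For that ball, Kuelbs and Li [7] proved
$$H(\varepsilon)\le-\ln\mathbb P(\|X\|\le r)+2r^2/\varepsilon^2,\tag{1}$$
together with a converse; see [8,9] for refinements in the Gaussian case. Measures spread out over a prescribed set are studied in [10]. It is also classical that the shifts under which a measure on a Hilbert space is quasi-invariant lie in the range of a Hilbert–Schmidt operator [11]. However, (H1) only compares balls, and we show that it can hold beyond this barrier.

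The aim of this paper is to optimize $\psi$ over all laws. For compact solid sets in Hilbert space, we obtain an existence criterion and matching bounds, both in terms of Kolmogorov widths. Entropy does not determine the answer. There is a set with the entropy of an interval on which (H1) forces every estimator to converge at a logarithmic rate. We also extend (1), in Hilbert space, to every law satisfying (H1) on a bounded symmetric convex set. Finally, (H1) turns out to be impossible for the $W^{1,1}$ example of [3].

The lower bounds use three older ideas: the Gaussian transform of a uniformly distributed measure [12], the finite trace argument for quasi-invariant measures [11], and averaging over signs for orthosymmetric sets [13]. The matching laws are built from measures on cylinders $\mathbb R^{2k}\times S^{m-1}$ of increasing dimension.

Section 2 fixes the setting. Section 3 states the results on $\psi$, and Section 4 gives their statistical consequence. Section 5 discusses examples, and Section 6 describes what remains open. Section 7 contains the proofs.

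## 2. Model and Notation

### 2.1. Admissible Laws

Balls are closed, and $\mathcal H$ is a real, separable, infinite-dimensional Hilbert space. The set $\mathcal C$ has at least two points. The constants $c,C>0$ may change from line to line.

**Definition 1.** Let $A\ge1$. A Borel probability measure $\mu$ on the ambient space is *$A$-homogeneous* on $\mathcal C$ if
$$\mu(\mathcal B(x,r))\le A\,\mu(\mathcal B(x',r))\qquad\text{for all }x,x'\in\mathcal C,\ r\ge0 .$$
It is *$A$-admissible* if, in addition, these masses are positive for $r>0$. It is *admissible* if it is $A$-admissible for some $A$.

Assumption (H1) holds for some $\psi$ exactly when the law of $X$ is admissible. Indeed, if (H1) holds for $r\le r_0$, the masses of larger balls lie between $C'\psi(r_0)$ and $1$. As in the Gaussian example, $\mu(\mathcal C)$ may be zero. When $0\in\mathcal C$, we write
$$\phi_\mu(r)=-\ln\mu(\mathcal B(0,r)).$$

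### 2.2. Entropy and Widths

The entropy $H(\varepsilon)$ is the logarithm of the least number of balls of radius $\varepsilon$ that cover $\mathcal C$. The Kolmogorov widths of $\mathcal C\subset\mathcal H$ are
$$d_m=\inf_{\dim V\le m}\ \sup_{x\in\mathcal C}\operatorname{dist}(x,V),\qquad m\ge0,$$
where $V$ runs over linear subspaces. Put
$$w_m=\sup_{j\ge m}\sqrt j\,d_{j-1},\qquad \Phi(r)=\sum_{m\ge1}\ln_+\frac{w_m}{r}.\tag{2}$$
For bounded $\mathcal C$, the function $\Phi$ is finite for all $r>0$ if and only if $\sqrt m\,d_m\to0$. If $d_m\asymp m^{-s}$ with $s>1/2$, then $\Phi(r)\asymp r^{-2/(2s-1)}$ as $r\to0$.

**Definition 2.** A set $\mathcal C\subset\mathcal H$ is *solid* if there is an orthonormal basis $(e_i)$ such that $x\in\mathcal C$ and $|\langle x',e_i\rangle|\le|\langle x,e_i\rangle|$ for all $i$ imply $x'\in\mathcal C$. A set is *star-shaped* if $\lambda\mathcal C\subset\mathcal C$ for $0\le\lambda\le1$.

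### 2.3. The Statistical Model

We observe $(X_i,B_i,B_iY_i)$ for $i\le n$. Each $X_i$ has law $\mu$, and $B_i\in\{0,1\}$ indicates whether the response is recorded. Given the sequence $(X_i,B_i)$, the $Y_i$ are independent with distribution functions $F(\cdot|X_i)$. In particular, they are MAR.

Fix $p\in(0,1)$ and $\kappa\in(0,1]$, and let $Q_p(x)$ be the $p$-quantile of $F(\cdot|x)$. The class $\mathcal M$ consists of the $F$ such that

- $|F(y|x)-F(y|x')|\le\|x-x'\|^\kappa$ for all $y,x,x'$;
- each $F(\cdot|x)$ has a density that is at least $f_0$ on $[Q_p(x)-1,Q_p(x)+1]$.

Here $f_0>0$ is fixed and small enough for the standard normal law to qualify.

In the *independent case*, the pairs $(X_i,B_i)$ are i.i.d. and $\mathbb P(B_i=1|X_i)\ge p_0>0$. We write $U_n=O_{a.co.}(v_n)$ if $\sum_n\mathbb P(|U_n|>Cv_n)<\infty$ for some $C$.

## 3. The Optimal Small Ball Function

We begin with a bound that every admissible law obeys.

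**Theorem 1.** *For each $A\ge1$, there are $b,K>0$, depending only on $A$, with the following property. If $\mu$ is $A$-admissible on a compact solid set $\mathcal C\subset\mathcal H$, then*
$$\phi_\mu(r)\ge b\,\Phi(Kr)\qquad\text{for all }r>0 .$$

The converse does not need solidity.

**Theorem 2.** *There are absolute constants $A_1,C$ with the following property. If $\mathcal C\subset\mathcal H$ is compact and $\sqrt m\,d_m\to0$, then some law $\mu$ is $A_1$-admissible on $\mathcal C$ and satisfies*
$$\mu(\mathcal B(x,r))\ge\exp\{-C\,\Phi(r/50)\}\qquad\text{for all }x\in\mathcal C,\ 0<r\le w_1 .$$

The two theorems give the following criterion.

**Corollary 1.** *A compact solid set $\mathcal C\subset\mathcal H$ has an admissible law if and only if $\sqrt m\,d_m\to0$. In that case, for $A\ge A_1$ and $0<r\le w_1$,*
$$b\,\Phi(Kr)\le\inf\{\phi_\mu(r):\mu\text{ is }A\text{-admissible}\}\le C\,\Phi(r/50),$$
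*and a single law achieves the upper bound at all these radii.*

The next theorem removes the Gaussian assumption from (1).

**Theorem 3.** *If $\mu$ is $A$-admissible on a bounded symmetric convex set $\mathcal C\subset\mathcal H$, then*
$$H(\varepsilon)\le C_A\left(\phi_\mu(r)+r^2/\varepsilon^2\right)\qquad\text{for all }r,\varepsilon>0,$$
*where $C_A$ depends only on $A$. In particular, $\varepsilon^2H(\varepsilon)\to0$. If $H(\varepsilon)\ge c\,\varepsilon^{-\alpha}$ for small $\varepsilon$, with $0<\alpha<2$, then $\phi_\mu(r)\ge c'r^{-2\alpha/(2-\alpha)}$ for small $r$.*

The last result of this section shows the role of the norm.

**Theorem 4.**

*(i) Let $q\in\{1,2\}$ and $a>0$, and let $\mathcal C\subset L^q[0,T]$ be star-shaped. Suppose that, for arbitrarily large $m$, the set $\mathcal C$ contains $m$ disjointly supported functions of norm $am^{-1/q}$. Then no law is admissible on $\mathcal C$.*

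*(ii) Every compact subset of $C[0,1]$, with the supremum norm, has an admissible law.*

The proofs are given in Section 7.

## 4. Optimal Convergence Rate

We now identify the best rate compatible with (H1) when both the estimator and the law of the covariate can be chosen.

**Theorem 5.** *Let $\mathcal C\subset\mathcal H$ be compact and solid, with $d_m\asymp m^{-s}$ and $s>1/2$. Put $\rho_n=(\ln n)^{-\kappa(s-1/2)}$.*

*(i) Let $\mu$ be any admissible law, and let the pairs $(X_i,B_i)$ be arbitrarily dependent. Fix $x_0\in\mathcal C$ and $y\in\mathbb R$, and let $T(F)$ be either $F(y|x_0)$ or $Q_p(x_0)$. There is $c>0$ such that, for large $n$,*
$$\inf_{\widehat T}\ \sup_{F\in\mathcal M}\ \mathbb P\big(|\widehat T-T(F)|\ge c\rho_n\big)\ge\frac14,$$
*where the infimum is over all estimators.*

*(ii) For the law of Theorem 2, in the independent case, there are estimators such that, for every $F\in\mathcal M$,*
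$$\sup_{x\in\mathcal C}\Big(\sup_y|\widehat F(y|x)-F(y|x)|+|\widehat Q_p(x)-Q_p(x)|\Big)=O_{a.co.}(\rho_n).$$

Part (i) applies even if $\mu$ is known and no response is missing. It covers the local linear estimators of [3] with any kernel, locating function and bandwidth. Part (ii) uses a local empirical distribution function. We do not claim that the law of Theorem 2 meets the other assumptions of [3].

## 5. Discussion and Comments

- *Classes on which (H1) is impossible.* After translation, a ball of $W^{1,1}[0,T]$ contains tent functions of one fixed small height on each of $m$ equal subintervals. Their $L^q$ norm is a constant times $m^{-1/q}$. By Theorem 4(i), no covariate satisfies (H1) on this ball, in $L^1$ or in $L^2$. The rate given for it in [3] (Section 6) therefore rests on an assumption that never holds. Using indicators in place of tents, the same is true of bounded piecewise smooth functions in $L^2$, provided that two jumps are allowed at arbitrary positions.

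- *Entropy does not determine the rate.* Let $1\le q\le2$ and $s=\sigma+1/2-1/q>0$. Consider the Besov body and the star
$$\Theta^\sigma_q=\Big\{x:\ \Big(\sum_{i\le2^l}|x_{l,i}|^q\Big)^{1/q}\le2^{-ls}\text{ for all }l\ge0\Big\},\qquad \mathcal S=\{aj^{-2}e_j:\ |a|\le1,\ j\ge1\}.$$
Both are solid. Their widths are of order $m^{-s}$ and $m^{-2}$, respectively. Truncation gives the upper bounds, and $2m$ orthogonal vectors of norm at least $a$ force $d_m\ge a/\sqrt2$. The entropy of $\Theta_q^\sigma$ is of order $\varepsilon^{-1/\sigma}$ for every $q$ [14]. The star is connected and has finite length, so it has the entropy of an interval. We obtain the following orders.

  | Set | $H(\varepsilon)$ | Optimal $\ln(1/\psi(r))$ | Best rate under (H1) | Rate attainable without (H1) |
  |---|---|---|---|---|
  | $\Theta_q^\sigma$, $\sigma>1/q$ | $\varepsilon^{-1/\sigma}$ | $r^{-1/(\sigma-1/q)}$ | $(\ln n)^{-\kappa(\sigma-1/q)}$ | $(\ln n)^{-\kappa\sigma}$ |
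  | $\Theta_q^\sigma$, $\sigma\le1/q$ | $\varepsilon^{-1/\sigma}$ | no law | no law | $(\ln n)^{-\kappa\sigma}$ |
  | $\mathcal S$ | $\ln(1/\varepsilon)$ | $r^{-2/3}$ | $(\ln n)^{-3\kappa/2}$ | $(\ln n/n)^{\kappa/(2\kappa+1)}$ |

  The last column concerns the independent case and follows from Lemma 4 below, which uses only the lower inequality in (H1). For $\Theta_q^\sigma$, mix the uniform laws on minimal $2^{-i}$-nets with weights $2^{-i}$, so that $\mu(\mathcal B(x,r))\ge(r/2)e^{-H(r/2)}$ for $r\le1$. For $\mathcal S$, take normalized length, so that $\mu(\mathcal B(x,r))\ge cr$ for $r\le 1$. On these sets, the upper inequality in (H1) excludes the most favorable covariates.

- *Beyond Gaussian laws.* The ellipsoid with semi-axes $a_j=(j\ln(j+1))^{-1/2}$ has an admissible law by Corollary 1, but no centered Gaussian one. For a Gaussian law with covariance $\Gamma$, the middle term of (4) below equals $\exp\{-t\langle(I+2t\Gamma)^{-1}x,x\rangle\}$. Taking $x=a_je_j$ and $t\to\infty$ gives $a_j^2\le2\langle\Gamma e_j,e_j\rangle\ln A$, which contradicts $\operatorname{tr}\Gamma<\infty$.

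- *The effect of the norm.* Inequality (1) holds in every separable Banach space, but Theorem 3 does not. The Hölder ball of exponent $1/3$ in $C[0,1]$ has entropy of order $\varepsilon^{-3}$ [15], yet it has an admissible law by Theorem 4(ii).

- *Assuming (H1) only at the bandwidths.* Suppose that (H1) holds along $h_n\downarrow0$ and that $\psi(h_n)/\psi(h_{n+1})$ is bounded. Monotonicity in $r$ then makes the law admissible, so the lower bounds still apply.

## 6. Concluding Remarks

On compact solid subsets of Hilbert space, the function $\Phi$ in (2) determines whether (H1) can hold and how large $\psi$ can be. The lower bounds pass to every set containing a translate of such a set.

Two questions remain open here. For general symmetric convex sets, Theorem 3 gives a necessary condition and Theorem 2 a sufficient one, and we do not know the exact criterion. Also, the constant $A_1$ is large, and we have not determined what is possible when $A$ is close to $1$.

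## 7. Proofs

Suppose that $\mu$ is $A$-admissible on a set $\mathcal C\subset\mathcal H$ containing $0$, and let $X$ have law $\mu$. For $t\ge0$, put
$$\Lambda(t)=-\ln\mathbb E e^{-t\|X\|^2},\qquad \mathbb E_tf(X)=e^{\Lambda(t)}\,\mathbb E\big[f(X)e^{-t\|X\|^2}\big].$$
The function $\Lambda$ is continuous and concave, $\Lambda(0)=0$, and $\Lambda'(t)=\mathbb E_t\|X\|^2$ for $t>0$. Restricting the expectation to $\mathcal B(0,r)$ gives
$$\Lambda(t)\le tr^2+\phi_\mu(r),\qquad\text{hence}\qquad\Lambda'(t)\le\Lambda(t)/t\to0\quad(t\to\infty).\tag{3}$$
Since $\mathbb Ee^{-t\|X-x\|^2}=\int_0^\infty te^{-tu}\mu(\mathcal B(x,\sqrt u))\,du$, homogeneity gives
$$A^{-1}\le\mathbb E_t\exp\{2t\langle x,X\rangle-t\|x\|^2\}\le A,\qquad x\in\mathcal C.\tag{4}$$
Define the positive operator $\Sigma_t$ by $\langle\Sigma_tx,x\rangle=t\,\mathbb E_t\langle x,X\rangle^2$. Its trace is $t\Lambda'(t)$.

### 7.1. Proof of the Main Theorems

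**Proof of Theorem 1.** We use the following lower bound for $\Sigma_t$.

**Lemma 1.** *There are $b,R>0$, depending only on $A$, such that, if $\mathcal C$ is star-shaped and $t>0$, then*
$$\langle\Sigma_tx,x\rangle\ge b\|x\|^2\qquad\text{for all }x\in\mathcal C\text{ with }\|x\|\ge R/\sqrt t .$$

Let $J_t=\{i:\langle\Sigma_te_i,e_i\rangle\ge b/2\}$, so that $|J_t|\le2t\Lambda'(t)/b$. For $x=\sum x_ie_i\in\mathcal C$, take independent random signs $\epsilon_i$ and put $x^\epsilon=\sum_{i\notin J_t}\epsilon_ix_ie_i$. This vector belongs to $\mathcal C$, and its norm $\delta$ is the distance from $x$ to the span of $\{e_i:i\in J_t\}$. The mean of $\langle\Sigma_tx^\epsilon,x^\epsilon\rangle$ is at most $b\delta^2/2$, so Lemma 1 forces $\delta<R/\sqrt t$. Thus $d_{|J_t|}\le R/\sqrt t$, and
$$d_{j-1}>R/\sqrt t\quad\Longrightarrow\quad\Lambda'(t)\ge\frac{bj}{2t}.\tag{5}$$

Set $K=R\sqrt{2/b}$. Let $u>0$, and suppose that $w_m>K\sqrt u$. Some $j\ge m$ satisfies $jd_{j-1}^2>K^2u$. Then (5) applies with $t=bj/(2u)$ and gives $\Lambda'(t)\ge u$. As $\Lambda'$ and $(w_m)$ are nonincreasing,
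$$\operatorname{Leb}\{t>0:\Lambda'(t)\ge u\}\ge\frac b{2u}\,\#\{m:w_m>K\sqrt u\}.$$
By (3) and Fubini's theorem,
$$\begin{aligned}\phi_\mu(r)&\ge\sup_{t\ge0}\big(\Lambda(t)-tr^2\big)=\int_0^\infty(\Lambda'(t)-r^2)_+\,dt\\&=\int_{r^2}^\infty\operatorname{Leb}\{\Lambda'\ge u\}\,du\ \ge\ \frac b2\sum_m\ln_+\frac{w_m^2}{K^2r^2}=b\,\Phi(Kr).\qquad\square\end{aligned}$$

**Proof of Theorem 2.** All constants in this proof are absolute. Call a set $\mathcal K$ in an infinite-dimensional separable Hilbert space *critical* if, for each $j\ge0$, there is a subspace $V_j$ with
$$\dim V_j\le j,\qquad\sup_{x\in\mathcal K}\operatorname{dist}(x,V_j)^2\le\frac1{j+1}.\tag{6}$$
The first lemma provides a measure whose ball masses are comparable over $\mathcal K$ in one narrow range of radii. The second combines these measures to cover all radii.

**Lemma 2.** *Let $\mathcal K$ be critical, and let $\tau\ge400$, $t=\tau^{12}$ and $k=\lceil\tau^8\rceil$. There is a Borel measure $\nu_\tau$ with the following property. For $x\in\mathcal K$ and $r\ge0$, write $r^2=1+\tau^{-3}+v$, $z=tv$ and $N=\nu_\tau(\mathcal B(x,r))$. Then:*

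*(a) $N=0$ if $v\le-4\tau^{-4}$;*

*(b) $N\le2\exp\{z-\frac18\min(z^2/k,|z|)\}$, and also $N\le(1+z/k)^k$ if $z\ge0$;*

*(c) $N\ge ce^z$ if $0\le z\le\sqrt k$.*

**Lemma 3.** *There is an absolute constant $A_0$ such that every critical set has an $A_0$-homogeneous law supported in $\mathcal B(0,3)$.*

The law constructed in Lemma 3 gives no mass to small balls centered in $\mathcal K$. We therefore apply it at every scale, after treating finitely many directions with a Gaussian law.

*Step 1: decomposition.* Choose subspaces $V_j$ with $\dim V_j\le j$ and $\sup_{x\in\mathcal C}\operatorname{dist}(x,V_j)\le2d_j$. This is possible also when $d_j=0$, since $\mathcal C$ then spans at most $j$ dimensions. For $l\ge0$, put
$$U_l=\sum_{i=0}^lV_{2^i-1},\qquad W_l=U_{l+1}\ominus U_l .$$
Then $\dim W_l\le2^{l+1}$ and, for $x\in\mathcal C$,
$$\|P_{W_l}x\|^2\le\operatorname{dist}(x,U_l)^2\le4\,w_{2^l}^2\,2^{-l}.\tag{7}$$
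Fix $0<a<w_1$. Let $L\ge1$ be the least integer with $w_{2^L}\le a$, and set $E=U_L=W_0\oplus\dots\oplus W_{L-1}$.

*Step 2: the space $E$.* Let $\gamma$ be the centered Gaussian law on $E$ with independent coordinates, of variance $\sigma_l^2=4w_{2^l}^22^{L-2l}$ in $W_l$. By (7), the squared Cameron–Martin norm of $P_Ex$ is at most $\sum_{l<L}2^{l-L}\le1$. By Anderson's inequality and the Cameron–Martin formula, a shift of Cameron–Martin norm $\lambda$ multiplies the mass of a centered ball by a factor in $[e^{-\lambda^2/2},1]$; see [16]. Hence $\gamma$ is $e^{1/2}$-homogeneous on $P_E\mathcal C\cup\{0\}$.

Since $\dim E\le2^{L+1}$, the ball $\mathcal B(0,a)$ contains the cube with half-side $a2^{-(L+1)/2}$. A standard normal variable lies in $[-u,u]$ with probability at least $u/3$ when $u\le1$. Therefore
$$-\ln\gamma(\mathcal B(0,a))\le\sum_{l<L}2^{l+1}\ln\frac{9\,w_{2^l}\,2^{L-l}}a\le4\Phi(a)+C2^L\le C\,\Phi(a/e).\tag{8}$$
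The second inequality uses the monotonicity of $(w_m)$. The third uses $2^{L-1}\le\#\{m:w_m>a\}\le\Phi(a/e)$.

*Step 3: the space $E^\perp$.* The set $(2a)^{-1}P_{E^\perp}\mathcal C$ is critical in $E^\perp$. For $j+1\ge2^L$, use the subspace $P_{E^\perp}V_j$ and the bound $(j+1)d_j^2\le a^2$. For smaller $j$, use $\{0\}$ and (7) with $l=L$. After rescaling, Lemma 3 gives a law $\nu$ on $E^\perp\cap\mathcal B(0,6a)$ that is $A_0$-homogeneous on $P_{E^\perp}\mathcal C$.

Let $\mu_a=\gamma\otimes\nu$. Squared distances add over $E$ and $E^\perp$. By Fubini's theorem, we may change the two components of the center one at a time. This shows that $\mu_a$ is $A_1$-homogeneous on $\mathcal C$, with $A_1=e^{1/2}A_0$. Since $\|P_{E^\perp}x\|\le2a$ and $\Phi(a/e)\ge1$, (8) gives
$$\mu_a(\mathcal B(x,9a))\ge\gamma(\mathcal B(P_Ex,a))\ge\exp\{-C\Phi(a/e)\},\qquad x\in\mathcal C .$$

*Step 4: mixing the scales.* Put $a_i=2^{-i}w_1$ and $\mu=\sum_{i\ge1}2^{-i}\mu_{a_i}$. A mixture of $A_1$-homogeneous laws is $A_1$-homogeneous. Given $0<r\le w_1$, take $i$ with $r/18<a_i\le r/9$. Since $2^{-i}=a_i/w_1\ge e^{-\Phi(a_i)}$ and $18e<50$,
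$$\mu(\mathcal B(x,r))\ge2^{-i}\mu_{a_i}(\mathcal B(x,9a_i))\ge\exp\{-C\Phi(r/50)\}>0.\qquad\square$$

**Proof of Theorem 3.** Given $\varepsilon>0$, put $t=4R^2/\varepsilon^2$. Let $x_1,\dots,x_N\in\mathcal C$ lie in a ball $\mathcal B(x_0,2\varepsilon)$ and have mutual distances at least $\varepsilon$. Lemma 1, applied to $(x_i-x_j)/2\in\mathcal C$, gives
$$\langle\Sigma_t(x_i-x_j),x_i-x_j\rangle\ge b\varepsilon^2\qquad(i\ne j).$$

Sudakov's minoration [17] (Theorem 3.18) states that $N$ centered, jointly Gaussian variables at mutual $L^2$ distances at least $\delta$ have expected maximum at least $c\delta\sqrt{\ln N}$. For a centered Gaussian vector $G$ with covariance $\Sigma_t$, it yields
$$c\,\varepsilon\sqrt{b\ln N}\le\mathbb E\max_i\langle G,x_i-x_0\rangle\le2\varepsilon\,\mathbb E\|G\|\le2\varepsilon\sqrt{t\Lambda'(t)} .$$
A maximal family of this kind is an $\varepsilon$-net of $\mathcal C\cap\mathcal B(x_0,2\varepsilon)$. By concavity, $t\Lambda'(t)\le\frac43(\Lambda(t)-\Lambda(t/4))$. Hence
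$$H(\varepsilon)\le H(2\varepsilon)+C_A\big(\Lambda(t)-\Lambda(t/4)\big).$$
Apply this at $\varepsilon,2\varepsilon,4\varepsilon,\dots$ until the entropy vanishes. The sum telescopes to give $H(\varepsilon)\le C_A\Lambda(4R^2/\varepsilon^2)$, and (3) proves the stated inequality.

Letting $\varepsilon\to0$ and then $r\to0$ gives $\varepsilon^2H(\varepsilon)\to0$. For the last assertion, take $\varepsilon=Mr^{2/(2-\alpha)}$ with $M$ a large constant. $\square$

**Proof of Theorem 4.** (i) Suppose that $\mu$ is $A$-admissible, and let $x_1,\dots,x_m$ be the given functions.

If $q=2$, they are orthogonal. With $t=R^2m/a^2$, Lemma 1 gives $t\Lambda'(t)=\operatorname{tr}\Sigma_t\ge bm$. Thus $\Lambda'(t)\ge ba^2/R^2$ for arbitrarily large $t$, which contradicts (3).

If $q=1$, define $\Lambda$, $\mathbb E_t$ and the corresponding probability $\mathbb P_t$ with the weight $e^{-t\|X\|_1}$. The arguments for (3) and (4) show that $\mathbb E_t\|X\|_1\to0$ and that $\mathbb E_te^{tD_j}\ge1/A$, where $D_j=\|X\|_1-\|X-x_j\|_1$. Let $S_j$ be the integral of $|X|$ over $\{x_j\ne0\}$, and put $\varepsilon=a/m$. The triangle inequality gives $D_j\le\min(\varepsilon,\,2S_j-\varepsilon)$. Choose $t$ with $t\varepsilon=2\ln(2A)$. Then
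$$\frac1A\le\frac1{2A}+(2A)^2\,\mathbb P_t(S_j>\varepsilon/4).$$
It follows that $\mathbb E_t\|X\|_1\ge\sum_j\mathbb E_tS_j\ge a/(32A^3)$ for arbitrarily large $t$, again a contradiction.

(ii) Let $\|x\|_\infty\le M$ on $\mathcal C$. For $i\ge1$, put $\rho=2^{-i}$. For a grid of $m$ nodes including $0$ and $1$, write $\pi x\in\mathbb R^m$ for the values of $x$ at the nodes, and $I$ for piecewise linear interpolation. By equicontinuity, we can choose the grid, with $m=m_i$, so that $\|x-I\pi x\|_\infty\le\rho$ on $\mathcal C$. Define
$$F_i(r)=\Big(\frac{(r-2^{-i})_+}{M+1}\Big)^{m_i},\qquad\psi=\sum_{i\ge1}2^{-i}F_i .$$
The function $\psi$ is positive and nondecreasing on $(0,1]$. Choose $0<\eta\le\rho/2$ so that $F_i(r+\eta)-F_i(r-\eta)\le\psi(\rho/2)/2$ for all $r\le1$. This difference vanishes for $r\le\rho/2$, so it is at most $\psi(r)/2$ throughout $(0,1]$.

The functions $x-Iv$, for $x\in\mathcal C$ and $v\in[-M-1,M+1]^m$, are equicontinuous, and $\|x-Iv\|_\infty\le\rho+|\pi x-v|_\infty$. Choose $\delta>0$ so that they vary by at most $\eta$ over distances at most $\delta$. Take a continuous function $g$ with $|g|\le\rho$ that vanishes outside the $\delta$-neighborhood of the grid and takes both values $\pm\rho$ within $\delta$ of every node. Then
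$$\big|\,\|x-Iv-g\|_\infty-\rho-|\pi x-v|_\infty\big|\le\eta .$$
Let $\nu_i$ be the law of $Iv+g$ for $v$ uniform on the cube. For $r\le1$ and $x\in\mathcal C$,
$$F_i(r-\eta)\le\nu_i(\mathcal B(x,r))\le F_i(r+\eta).$$
Hence $\mu=\sum_i2^{-i}\nu_i$ satisfies $\psi(r)/2\le\mu(\mathcal B(x,r))\le3\psi(r)/2$ for $0<r\le1$. $\square$

**Proof of Theorem 5.** (i) We use the standard two-point argument, as in [4,5]. By Theorem 1, $\mu(\mathcal B(x_0,h))\le A\exp\{-ch^{-2/(2s-1)}\}$ for small $h$. Take $h=c_1(\ln n)^{-(s-1/2)}$ with $c_1$ small. Then this mass is at most $1/(2n)$ for large $n$.

Consider the models $Y_i=\theta(X_i)+\epsilon_i$, with
$$\theta=0\qquad\text{or}\qquad\theta(x)=(h-\|x-x_0\|)_+^\kappa .$$
The $\epsilon_i$ are i.i.d. standard normal and independent of the sequence $(X_i,B_i)$. Both models belong to $\mathcal M$, and their values of $T$ differ by at least $ch^\kappa$.

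By the union bound, with probability at least $1/2$ no $X_i$ lies in $\mathcal B(x_0,h)$. On this event the two samples coincide, so any estimator misses one of the two values by at least half their difference. For one of the models, this happens with probability at least $1/4$.

(ii) We use an elementary upper bound.

**Lemma 4.** *In the independent case, suppose that $h_n\to0$, that $\inf_{x\in\mathcal C}\mu(\mathcal B(x,h_n))\ge\psi_n$, and that $n\psi_n/\ln n\to\infty$. There are estimators for which, for every $F\in\mathcal M$, the error in Theorem 5(ii) is $O_{a.co.}\big(h_n^\kappa+\sqrt{\ln n/(n\psi_n)}\big)$.*

By Theorem 2, we may take $h_n=C_1(\ln n)^{-(s-1/2)}$ with $C_1$ large, and $\psi_n=n^{-1/2}$. $\square$

### 7.2. Proof of the Technical Lemmas

**Proof of Lemma 1.** Put $\beta=\sqrt{2\ln(2A)}$ and $R=2\beta$. Let $x\in\mathcal C$ satisfy $\|x\|\ge R/\sqrt t$, and set
$$e=x/\|x\|,\qquad W=\sqrt t\,\langle e,X\rangle,\qquad M=\exp(2\beta W-\beta^2).$$
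Both $\beta e/\sqrt t$ and $2\beta e/\sqrt t$ belong to $\mathcal C$. Applying (4) at these points gives
$$\mathbb E_tM\ge A^{-1},\qquad\mathbb E_tM^2\le A\exp(2\beta^2).$$
By the Paley–Zygmund inequality,
$$\mathbb P_t\Big(M\ge\frac1{2A}\Big)\ge\frac{(\mathbb E_tM)^2}{4\,\mathbb E_tM^2}\ge\frac{\exp(-2\beta^2)}{4A^3}.$$
On this event, $W\ge\beta/4$. Therefore
$$\langle\Sigma_te,e\rangle=\mathbb E_tW^2\ge b:=\frac{\beta^2\exp(-2\beta^2)}{64A^3}.\qquad\square$$

**Proof of Lemma 2.** Put $m=\lceil2(t+\tau^9-k)\rceil$ and $\rho^2=m/(2t)$. Then $2t\le m\le3t$. With the subspaces in (6), choose $E_0\supset V_{2k}$ of dimension $2k$. Choose $E_1\perp E_0$ of dimension $m$ such that $E_0\oplus E_1\supset V_m$.

Let $\nu_\tau$ be the product of two measures. The first is Lebesgue measure on $E_0$, scaled so that the unit ball has mass $(t/k)^k$. The second is the uniform probability on the sphere of radius $\rho$ in $E_1$.

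Write $x\in\mathcal K$ as $x_0+x_1+x_2$ along $E_0$, $E_1$ and their orthogonal complement. By (6), $\|x_1\|^2\le1/(2k)$ and $\|x_2\|^2\le1/(2t)$. Put
$$\beta=\sqrt{2t}\,\|x_1\|,\qquad\eta=\frac m2-(t+\tau^9-k)+t\|x_2\|^2 .$$
Then $\beta^2\le\tau^4\le\sqrt k$ and $0\le\eta\le1$. Let $Z$ be $\sqrt m$ times one coordinate of a uniform point on the unit sphere of $\mathbb R^m$. Integrating first over $E_0$ gives the exact formula
$$N=\mathbb E\,G\big(z+\beta Z-\beta^2/2-\eta\big),\qquad G(u)=(1+u/k)_+^k.\tag{9}$$

(a) We have $|\beta Z|\le\beta\sqrt m\le2\tau^8$ and $k\le2\tau^8$. If $z\le-4\tau^8$, the argument of $G$ is at most $-k$, so $N=0$.

(b) A standard Gaussian vector $g\in\mathbb R^m$ has independent norm and direction, and $\mathbb E|g|^{2j}\ge m^j$. So the even moments of $Z$ are at most the Gaussian ones, and $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/2}$.

For $\lambda>0$, the inequality $\ln a\le a-1$, with $a=\lambda(1+u/k)$, gives $G(u)\le\exp\{\lambda u+k(\lambda-1-\ln\lambda)\}$. By (9),
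$$N\le\exp\Big\{\lambda z+k(\lambda-1-\ln\lambda)+\tfrac12\beta^2\lambda(\lambda-1)\Big\}.\tag{10}$$
If $z\ge0$, take $\lambda=(1+z/k)^{-1}\le1$. This gives $N\le(1+z/k)^k$. The other bound follows from $u-\ln(1+u)\ge\frac14\min(u^2,u)$ for $u\ge0$.

If $z<0$, take $\lambda=1+\delta$ with $\delta=-z/(4k)$. Since $\beta^2\le\sqrt k$, the exponent in (10) is at most
$$z+\delta z+\tfrac12k\delta^2+\tfrac12\sqrt k\,\delta(1+\delta)\le z+\delta z+2k\delta^2+\tfrac14=z-\frac{z^2}{8k}+\frac14 .$$

(c) The density of $Z$ is $c_m(1-u^2/m)^{(m-3)/2}$ on $|u|<\sqrt m$, where $c_m\to(2\pi)^{-1/2}$. We use twice the inequality $\ln(1+a)\ge a-a^2$, valid for $a\ge-1/2$.

For $u\in[\beta,\beta+1]$, we have $u^4\le16\tau^8\le m$, so the density is at least $ce^{-u^2/2}$. For such $u$ and $0\le z\le\sqrt k$, the number $\xi=z+\beta u-\beta^2/2-\eta$ lies in $[-1,3\sqrt k]$. Hence $G(\xi)\ge e^{\xi-\xi^2/k}\ge e^{\xi-9}$. By (9),
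$$N\ge c\,e^{z-10}\int_\beta^{\beta+1}e^{-(u-\beta)^2/2}\,du\ge c'e^z.\qquad\square$$

**Proof of Lemma 3.** Adding the origin preserves (6), so assume that $0\in\mathcal K$. Taking $j=0$ in (6) gives $\mathcal K\subset\mathcal B(0,1)$. Put
$$J=400^5,\qquad\tau_j=j^{1/5},\qquad\ell_j=\tau_j^{-3}=j^{-3/5},\qquad g(\ell)=-\frac1{3\ell^3}.$$
The function $g$ is increasing and concave on $(0,\infty)$, and $g'(\ell_j)=\tau_j^{12}$. Define
$$\nu^*=\sum_{j>J}e^{g(\ell_j)}\nu_{\tau_j}.$$
By Lemma 2(a), $\nu^*(\mathcal B(x,r))=0$ for $x\in\mathcal K$ and $r\le1$. We claim that, with absolute constants and for all $x\in\mathcal K$,
$$\nu^*(\mathcal B(x,\sqrt{1+\ell}))\ge ce^{g(\ell)}\qquad(0<\ell\le\ell_J),\tag{11}$$
$$\nu^*(\mathcal B(x,\sqrt{1+\ell}))\le Ce^{g(\ell)}\qquad(0<\ell\le8).\tag{12}$$
For the $j$th term, we use the notation of Lemma 2 with $\tau=\tau_j$ and $v=\ell-\ell_j$.

To prove (11), choose $j>J$ with $\ell_j\le\ell\le\ell_{j-1}$. Then $0\le v\le\frac35(j-1)^{-8/5}\le\tau^{-8}$, so $0\le z\le\sqrt k$. By Lemma 2(c) and concavity, the $j$th term is at least $ce^{g(\ell_j)+z}\ge ce^{g(\ell)}$.

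To prove (12), let $T_j$ be the $j$th term divided by $e^{g(\ell)}$. There are three cases.

*Case 1: $v<-\ell_j/100$.* Since $\tau\ge400$, Lemma 2(a) gives $T_j=0$.

*Case 2: $|v|\le\ell_j/100$.* Between $\ell$ and $\ell_j$, we have $|g''|\le5t/\ell_j$. Thus $g(\ell)-g(\ell_j)\ge z-3tv^2/\ell_j$. The error term satisfies both
$$\frac{3tv^2}{\ell_j}=\frac{3z^2}{\tau^9}\le\frac{z^2}{16k}\qquad\text{and}\qquad\frac{3tv^2}{\ell_j}\le\frac{|z|}{16}.$$
Lemma 2(b) therefore gives
$$T_j\le2\exp\Big\{-\frac1{16}\min\Big(\frac{z^2}k,|z|\Big)\Big\}\le3\exp\Big\{-\frac{|z|}{16\sqrt k}\Big\}.$$
Write $\ell=i^{-3/5}$ with $i$ real. The mean value theorem gives $|v|\ge\frac12|i-j|\tau^{-8}$, so $|z|/\sqrt k\ge|i-j|/3$. Hence $T_j\le3e^{-|i-j|/48}$, and these terms have a bounded sum.

*Case 3: $v>\ell_j/100$.* Here $g(\ell)-g(\ell_j)\ge\frac13(1-1.01^{-3})\tau^9\ge\tau^9/200$. Since $v\le8$, the second bound in Lemma 2(b) gives
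$$T_j\le\exp\big\{2\tau_j^8\ln(1+8\tau_j^4)-\tau_j^9/200\big\}.$$
This is the general term of a convergent numerical series. The three cases prove (12).

By (11) and (12) at $x=0$, the mass $\nu^*(\mathcal B(0,3))$ lies between two positive absolute constants. Let $\nu$ be the normalized restriction of $\nu^*$ to $\mathcal B(0,3)$. For $r\le\sqrt{1+\ell_J}$, the balls $\mathcal B(x,r)$ with $x\in\mathcal K$ lie inside $\mathcal B(0,3)$. Their masses are either all zero or comparable by (11) and (12). For larger $r$, their $\nu$-masses lie between $ce^{g(\ell_J)}$ and $1$. So $\nu$ is $A_0$-homogeneous for an absolute constant $A_0$. $\square$

**Proof of Lemma 4.** Write $h=h_n$. Choose a maximal family $x_1,\dots,x_N\in\mathcal C$ with mutual distances greater than $2h$. The balls $\mathcal B(x_j,h)$ are disjoint, so $N\le1/\psi_n\le n$ for large $n$. Attach each $x\in\mathcal C$ to the first $x_j$ within distance $2h$.

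Let $\widehat F(\cdot|x)$ be the empirical distribution function of the $n_j$ recorded responses with $X_i\in\mathcal B(x_j,h)$, and let $\widehat Q_p(x)$ be its $p$-quantile. Define them arbitrarily if $n_j=0$. Chernoff's bound gives
$$\mathbb P(n_j<p_0n\psi_n/2)\le e^{-p_0n\psi_n/8}.$$

Condition on the sequence $(X_i,B_i)$. We may write $Y_i=F^{-1}(U_i|X_i)$ with independent uniform variables $U_i$, so that $\{Y_i\le y\}=\{U_i\le F(y|X_i)\}$. For the indices used at $x$, we have $|F(y|X_i)-F(y|x)|\le(3h)^\kappa$.

The Dvoretzky–Kiefer–Wolfowitz–Massart inequality [18] states that the empirical distribution function of $n_j$ independent uniform variables is within $u$ of the identity, except with probability at most $2e^{-2n_ju^2}$. Thus, except with conditional probability at most $2n^{-4}$,
$$\sup_y|\widehat F(y|x)-F(y|x)|\le(3h)^\kappa+\sqrt{2\ln n/n_j}$$
for all $x$ attached to $x_j$. After a union bound over $j$, the exceptional probabilities are summable in $n$.

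Finally, if the last display is at most $\Delta$, with $0<\Delta\le f_0/2$, the lower bound on the density gives $|\widehat Q_p(x)-Q_p(x)|\le2\Delta/f_0$. $\square$
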